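# A Short Proof of the Characterization of the Edge Convex Minimum Norm Network

Claude

*Autonomous unpublished manuscript*

For strictly convex data on a triangulated convex polygon, we give an elementary proof of the theorem of Andersson, Elfving, Iliev, and Vlachkova on the existence, uniqueness, and form of the edge convex minimum norm network. It uses one triangle at each vertex and the minimization of a differentiable function of finitely many variables.

## 1. Introduction

Nielson [7] interpolates scattered data $(x_i,y_i,z_i)$ by first placing curves over the edges of a triangulation. The curves share a tangent plane at each data point, and their second derivatives have least $L^2$-norm. Andersson, Elfving, Iliev, and Vlachkova [1] added the requirement that every curve be convex. For strictly convex data they proved that the optimal network exists and is unique, and that its second derivative is the positive part of a combination of certain basic networks, with coefficients solving a nonlinear system. Once the tangent plane conditions are written as linear equations, their proof has three parts:

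(i) *A smooth interpolant.* A strictly convex $C^\infty$ surface through the data is built by mollifying a maximum of paraboloids.

(ii) *An ordering of the edges.* Convexity of the data is expressed through the signs of divided differences, using an ordering constructed from the boundary inwards. A change of basis later removes the dependence on this ordering.

(iii) *A theorem in Hilbert space.* An interior point condition is verified, so that a theorem of Chui, Deutsch, and Ward [2] applies.

Vlachkova analysed a Newton method for the nonlinear system in [8] and extended the theorem to $L^p$-norms, $1<p<\infty$, in [9]. Her treatment of $p=\infty$ in [10] again obtains an admissible network from (i). For [8, 9] we rely on their abstracts and on the account in [10]. Our comparison is with the proof in [1], the simplest earlier one known to us.

The proof below needs none of (i)–(iii). Section 2 recalls the basic networks and derives the linear equations. In Section 3 we state the main result of [1] as Theorem 3.1 and prove it by solving the nonlinear system directly. We then recover the uniqueness of the coefficients and the $L^p$ version. Only linear algebra and elementary analysis are assumed.

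*Remark* 1.1. The basic networks and Lemma 2.1 are due to [1]. The positive part representation and the passage to a finite-dimensional dual problem are well known in univariate convex interpolation; see Hornung [4], Micchelli, Smith, Swetits, and Ward [6], Irvine, Marin, and Smith [5], and Dontchev, Qi, and Qi [3]. The final verification of optimality is also standard. Our contribution is the proof of Lemma 3.2, which makes the dual problem solvable. Such a statement is usually deduced from the existence of a strictly positive admissible function. Here it is read off from the data, and no admissible network has to be known in advance.

## 2. The Smoothness Conditions

Let a convex polygon $D\subset R^2$ be divided into closed non-degenerate triangles, any two of which meet in a common side, in a common vertex, or not at all. Let $V_i=(x_i,y_i)$, $1\le i\le n$, be the vertices and $z_i$ the data values. Write $e_{ij}$ for the edge from $V_i$ to $V_j$, $|e_{ij}|$ for its length, and $E$ for the union of the edges. Let $N_i$ be the set of indices of the $m_i\ge2$ neighbours of $V_i$, and put

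$$u_{ij}=\frac{V_j-V_i}{|e_{ij}|},\qquad \Delta_{ij}=\frac{z_j-z_i}{|e_{ij}|},\qquad j\in N_i .$$

A *curve network* $F$ consists of one function on each edge. The value on $e_{ij}$ at distance $t$ from $V_i$ is written $f_{ij}(t)$, and derivatives are taken with respect to $t$. In $L^2(E)$ we use the inner product $\langle G,H\rangle=\int_E GH\,dt$, each edge being counted once, and its norm $\|\cdot\|$.

Let $Z$ be the set of networks with $f_{ij}$ in the Sobolev space $W^{2,2}(0,|e_{ij}|)$, $f_{ij}(0)=z_i$, and $f_{ij}(|e_{ij}|)=z_j$. Integrating twice on each edge shows that $F\mapsto F''$ is a bijection of $Z$ onto $L^2(E)$. As in [1], the class $C(E)$ of smooth interpolating networks consists of those $F\in Z$ whose curves have a common tangent plane at each vertex. That is, there are $a_i\in R^2$ with

$$f_{ij}'(0)=a_i\cdot u_{ij},\qquad j\in N_i,\quad 1\le i\le n. \tag{2.1}$$

To define the basic networks, consider the space

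$$\Lambda_i=\Big\{(c_j)_{j\in N_i}:\ \sum_j c_ju_{ij}=0\Big\}.$$

It has dimension $m_i-2$, since the $u_{ij}$ span $R^2$. Enumerate $N_i$ as $i_1,\dots,i_{m_i}$. For $1\le s\le m_i-2$ let $\lambda^{is}$ be the element of $\Lambda_i$ whose entries sum to $1$ and vanish outside $\{i_s,i_{s+1},i_{s+2}\}$. It exists and is unique because three distinct points of the unit circle are not collinear. We allow any enumeration for which

$$\lambda^{is}_{i_s}\ne0,\qquad 1\le s\le m_i-2. \tag{2.2}$$

This includes every enumeration permitted by [1, (2.5)]. It holds, for example, if consecutive edges are sides of a common triangle. By (2.2) the vectors $\lambda^{is}$ are in echelon form, so they are a basis of $\Lambda_i$.

Let $h_{ij}$ be the network equal to $1-t/|e_{ij}|$ on $e_{ij}$ and to $0$ on the other edges. The *basic networks* and the corresponding divided differences are

$$B_{is}=\sum_{j\in N_i}\lambda^{is}_jh_{ij},\qquad d_{is}=\sum_{j\in N_i}\lambda^{is}_j\Delta_{ij},\qquad 1\le i\le n,\quad 1\le s\le m_i-2 .$$

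**Lemma 2.1.** *A network $F\in Z$ belongs to $C(E)$ if and only if $\langle F'',B_{is}\rangle=d_{is}$ for all $i,s$.*

*Proof.* Integration by parts gives

$$\langle F'',h_{ij}\rangle=\Delta_{ij}-f'_{ij}(0). \tag{2.3}$$

The equations for a given $i$ therefore say that $(f'_{ij}(0))_{j}$ is orthogonal to every $\lambda^{is}$, that is, to $\Lambda_i$. Since $\Lambda_i$ is the kernel of the matrix with columns $u_{ij}$, this means that $(f'_{ij}(0))_j$ lies in the row space of that matrix, which is (2.1). ∎

For a coefficient vector $\alpha=(\alpha_{is})$ put $G_\alpha=\sum_{i,s}\alpha_{is}B_{is}$ and $c_{ij}=\sum_s\alpha_{is}\lambda^{is}_j$. On $e_{ij}$ the network $G_\alpha$ is the linear function with value $c_{ij}$ at $V_i$ and $c_{ji}$ at $V_j$. We call the $c_{ij}$ the *end values* of $G_\alpha$. With $d=(d_{is})$ they satisfy

$$\sum_{j\in N_i}c_{ij}u_{ij}=0\quad(1\le i\le n),\qquad \alpha\cdot d=\sum_{i=1}^n\sum_{j\in N_i}c_{ij}\Delta_{ij}. \tag{2.4}$$

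**Lemma 2.2.** *Suppose that each $V_i$ is a vertex of a triangle $T_i$ such that $c_{ij}=0$ unless $e_{ij}$ is a side of $T_i$. Then $\alpha=0$.*

*Proof.* The two sides of $T_i$ at $V_i$ have independent directions, so the first relation in (2.4) gives $c_{ij}=0$ for all $j\in N_i$. As the $\lambda^{is}$ are a basis of $\Lambda_i$, all $\alpha_{is}$ vanish. ∎

## 3. The Edge Convex Minimization Problem

Let $l:D\to R$ be the continuous function which is affine on each triangle and satisfies $l(V_i)=z_i$.

**Definition 3.1.** The data are *strictly convex* if $l$ is convex and its gradient jumps across every interior edge. A network $F\in C(E)$ is *edge convex* if $F''\ge0$ almost everywhere.

The problem posed in [1] is the following.

$(\mathbf P_c)$ Minimize $\|F''\|^2$ over all edge convex $F\in C(E)$.

We write $x_+=\max(x,0)$.

**Theorem 3.1** ([1, Theorem 3.1]). *For strictly convex data the system*

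$$\int_E\Big(\sum_{i=1}^n\sum_{s=1}^{m_i-2}\alpha_{is}B_{is}\Big)_+B_{kr}\,dt=d_{kr},\qquad 1\le k\le n,\quad 1\le r\le m_k-2, \tag{3.1}$$

*is solvable, and $(\mathbf P_c)$ has exactly one solution $F$. For every solution $\alpha$ of* (3.1),

$$F''=\Big(\sum_{i=1}^n\sum_{s=1}^{m_i-2}\alpha_{is}B_{is}\Big)_+ .$$

Two lemmas precede the proof. For a triangle $T$ of the triangulation, let $l_T$ be the affine function on $R^2$ which agrees with $l$ on $T$.

**Lemma 3.1.** *For strictly convex data, $l>l_T$ on $D\setminus T$.*

*Proof.* The convex function $l-l_T$ has a local, hence global, minimum $0$ at any interior point of $T$. So it is nonnegative and its zero set is convex. Suppose it vanishes at some $X\in D\setminus T$. Then $X$ lies strictly beyond the line through some side $e$ of $T$, and $l=l_T$ on the triangle spanned by $e$ and $X$ as well as on $T$. Thus $e$ is an interior edge across which the gradient does not jump, a contradiction. ∎

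**Lemma 3.2.** *For strictly convex data, $G_\alpha\le0$ and $\alpha\cdot d\ge0$ together imply $\alpha=0$.*

*Proof.* For each $i$ choose any triangle $T_i$ with vertex $V_i$, and put

$$\delta_{ij}=\Delta_{ij}-\nabla l_{T_i}\cdot u_{ij}=\frac{l(V_j)-l_{T_i}(V_j)}{|e_{ij}|},\qquad j\in N_i .$$

This number is zero if $e_{ij}$ is a side of $T_i$, and by Lemma 3.1 it is positive otherwise. The two relations (2.4) give

$$0\le\alpha\cdot d=\sum_{i=1}^n\sum_{j\in N_i}c_{ij}\delta_{ij}.$$

Since $G_\alpha\le 0$, all end values satisfy $c_{ij}\le0$, so every term of the sum must vanish. Hence $c_{ij}=0$ unless $e_{ij}$ is a side of $T_i$, and Lemma 2.2 applies. ∎

*Proof of Theorem* 3.1. Consider

$$\Phi(\alpha)=\tfrac12\|(G_\alpha)_+\|^2-\alpha\cdot d .$$

The function $\frac12x_+^2$ has the continuous derivative $x_+$, and the $B_{is}$ are bounded. So $\Phi$ is continuously differentiable, and (3.1) is the equation $\nabla\Phi(\alpha)=0$.

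By Lemma 3.2 the continuous function $\frac12\|(G_\alpha)_+\|^2$ has no zero on the compact set $\{|\alpha|=1,\ \alpha\cdot d\ge0\}$, so it has a lower bound $\kappa>0$ there. If $\Phi(\alpha)\le0$, then $\alpha\cdot d\ge0$, and by homogeneity

$$\kappa|\alpha|^2\le\tfrac12\|(G_\alpha)_+\|^2\le\alpha\cdot d\le|\alpha|\,|d| .$$

The set $\{\Phi\le0\}$, which contains $0$, is therefore compact. Hence $\Phi$ attains a global minimum, and (3.1) is solvable.

Now let $\alpha$ be any solution of (3.1), and let $F$ be the element of $Z$ with $F''=(G_\alpha)_+$. By (3.1) and Lemma 2.1, $F$ belongs to $C(E)$, and it is edge convex. For every $H\in C(E)$ the same lemma gives $\langle H'',G_\alpha\rangle=\alpha\cdot d$, whence

$$\|H''\|^2=\|H''-G_\alpha\|^2+2\,\alpha\cdot d-\|G_\alpha\|^2 .$$

The last two terms do not depend on $H$. The unique nonnegative number nearest to a real number $x$ is $x_+$. So for edge convex $H$ we have $\|H''\|\ge\|F''\|$, with equality only if $H''=(G_\alpha)_+$ almost everywhere, that is, only if $H=F$. ∎

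This completes the proof of the main theorem. The same lemmas also give the supplementary result that the coefficients are unique.

**Theorem 3.2** ([1, Theorem 3.3]). *For strictly convex data the system* (3.1) *has only one solution.*

*Proof.* Let $\alpha$ and $\beta$ be solutions, so that $(G_\alpha)_+=(G_\beta)_+=F''$ by Theorem 3.1. Call an edge *flat* if $F''\equiv0$ on it. On any other edge the linear functions $G_\alpha$ and $G_\beta$ agree on an interval, so $G_{\alpha-\beta}$ vanishes on that edge. By Lemma 2.2 it is enough to show that the flat edges at a vertex $V_i$ are sides of one triangle.

Let $L(X)=z_i+a_i\cdot(X-V_i)$ describe the tangent plane of $F$ at $V_i$. By (2.1) and (2.3),

$$l(V_j)-L(V_j)=|e_{ij}|\,\langle F'',h_{ij}\rangle\ge0,\qquad j\in N_i,$$

with equality if $e_{ij}$ is flat. Thus the convex function $l-L$ has a local, hence global, minimum $0$ at $V_i$, and its zero set is convex. Let $S$ consist of $V_i$ and the other endpoints of the flat edges at $V_i$. Then $l=L$ on $S$, and hence at the centroid of $S$.

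Choose a triangle $T$ containing this centroid. The affine function $L-l_T$ vanishes at the centroid and, by Lemma 3.1, is nonnegative on $S$. It therefore vanishes on $S$. So $l=l_T$ on $S$, and Lemma 3.1 gives $S\subset T$. ∎

*Remark* 3.1. The proof of Theorem 3.1 also yields the extension in [9]. For strictly convex data, $1<p<\infty$, and $1/p+1/q=1$, define $Z$ with $W^{2,p}$ and minimize $\int_E|F''|^p\,dt$. The four lemmas are unchanged. Take $\Phi(\alpha)=\frac1q\int_E(G_\alpha)_+^q\,dt-\alpha\cdot d$. Then $\Phi(\alpha)\le0$ implies $\kappa|\alpha|^q\le|\alpha||d|$ for some $\kappa>0$, so $\Phi$ has a minimizer $\alpha$, and

$$\int_E(G_\alpha)_+^{q-1}B_{kr}\,dt=d_{kr}\qquad\text{for all }k,r.$$

For edge convex $H$ we have

$$\frac1p\int_E(H'')^p\,dt=\int_E\Big(\frac1p(H'')^p-G_\alpha H''\Big)dt+\alpha\cdot d .$$

On $y\ge0$ the function $y^p/p-xy$ is minimal only at $y=x_+^{q-1}$. Hence the unique optimal network is given by $F''=(G_\alpha)_+^{q-1}$.

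We close with an example showing that "strictly convex" cannot be weakened to "convex" in Theorem 3.1.

**Example.** Triangulate the rhombus with corners $(\pm2,0)$, $(0,\pm1)$ by subdividing its long diagonal at the points $(k,0)$, $k=-2,\dots,2$, and joining each of them to $(0,\pm1)$. Take $z_i=|x_i|$, so that $l=|x|$ is convex. Along the long diagonal an edge convex network would be a convex $C^1$-function equal to $|x|$ at $x=-2,\dots,2$. A convex function with these values equals $|x|$ on all of $[-2,2]$, and so is not $C^1$. Thus $(\mathbf P_c)$ has no admissible network.

## References

1. L.-E. Andersson, T. Elfving, G. Iliev, and K. Vlachkova, Interpolation of convex scattered data in $R^3$ based upon an edge convex minimum norm network, *J. Approx. Theory* **80** (1995), 299–320.
2. C. K. Chui, F. Deutsch, and J. D. Ward, Constrained best approximation in Hilbert space, *Constr. Approx.* **6** (1990), 35–64.
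3. A. L. Dontchev, H. Qi, and L. Qi, Convergence of Newton's method for convex best interpolation, *Numer. Math.* **87** (2001), 435–456.
4. U. Hornung, Interpolation by smooth functions under restrictions on the derivatives, *J. Approx. Theory* **28** (1980), 227–237.
5. L. D. Irvine, S. P. Marin, and P. W. Smith, Constrained interpolation and smoothing, *Constr. Approx.* **2** (1986), 129–151.
6. C. A. Micchelli, P. W. Smith, J. Swetits, and J. D. Ward, Constrained $L_p$ approximation, *Constr. Approx.* **1** (1985), 93–102.
7. G. M. Nielson, A method for interpolating scattered data based upon a minimum norm network, *Math. Comp.* **40** (1983), 253–271.
8. K. Vlachkova, A Newton-type algorithm for solving an extremal constrained interpolation problem, *Numer. Linear Algebra Appl.* **7** (2000), 133–146.
9. K. Vlachkova, Interpolation of convex scattered data in $R^3$ using edge convex minimum $L_p$-norm networks, $1<p<\infty$, *AIP Conf. Proc.* **2183** (2019), 070028.
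10. K. Vlachkova, Edge convex smooth interpolation curve networks with minimum $L_\infty$-norm of the second derivative, arXiv:2212.11981, 2022.
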